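# Pseudo-data and optimal simultaneous inference for the mean function of contaminated functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how narrow a confidence band for the mean function of functional data can be when an unknown proportion of the curves, at most one third, are outliers. An outlier is a clean curve plus a disturbance from a prescribed set of shapes. This set is arbitrary, apart from closedness conditions and stability under shrinking and sign change. For sub-Gaussian errors with a known covariance proxy and any convex symmetric class of mean functions, one formula gives the optimal width in finite samples, up to universal constants and a logarithmic factor on the sampling error. The formula separates disturbances that cannot be detected from those that cannot be corrected, and so decides when a band can adapt to the unknown proportion. The optimal band averages pseudo-data. For Gaussian errors with known covariance, the corresponding formula is optimal up to a further factor $\log n$. For $n$ noisy curves of Matérn smoothness $H$ we obtain explicit rates under peak, bump and step outliers. In particular, root-$n$ inference under level shifts shorter than half the domain requires about $n^{1+1/(2H)}$ measurements per curve.

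**Keywords** Adaptive inference · Confidence band · Functional data analysis · Minimax width · Pseudo-data · Robust statistics

## 1 Introduction

The simultaneous confidence band (SCB) for the mean function is a basic tool of functional data analysis. For homogeneous curves it is well understood. Degras (2011) and Cao et al. (2012) constructed bands of width $n^{-1/2}$, and Cai and Yuan (2011) and Berger et al. (2023) determined how densely the curves must be sampled for this rate. Robust location estimators were developed by Gervini (2008), Kalogridis and Van Aelst (2023) and Kalogridis et al. (2026), and Park et al. (2022) studied inference based on M-estimators. These robust methods target a location functional, which one-sided outliers generally move away from the mean of the clean curves.

Lima et al. (2019) asked for a band that stays valid when a substantial share of the curves carry peaks, bumps or steps. They proposed to turn the sample into *pseudo-data*, in the sense of Cox (1983), and then apply a classical band. Their theory is pointwise and assumes that the score has mean zero. This holds for the symmetric outliers in their simulations, whereas the outliers in both of their data examples are one-sided. Their work raises two questions. Which kinds of outliers permit a short and valid band? And is anything lost by passing to pseudo-data?

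For unrestricted outliers the answer to the first question is negative. In the model of Huber (1964), a proportion $\epsilon$ of outliers causes a bias of order $\epsilon$ (Chen et al. 2018; Minasyan and Zhivotovskiy 2023). If $\epsilon$ is unknown, a valid interval for a normal mean has length of order $(\log n)^{-1/2}$ even on clean data (Luo and Gao 2024). Diakonikolas et al. (2026), Wang et al. (2026) and Ma et al. (2026) found adaptation costs in high dimensions, in the two-groups model and with missing data. Xie et al. (2025) treated regression with contaminated noise.

Structured outliers are less well understood. Zhu et al. (2022) and Nietert et al. (2023) studied estimation under transport perturbations. The closest work is Liu et al. (2021). They related coordinatewise corruption to couplings in Hamming distance, and showed that recovering each sample first is optimal for exactly low-rank Gaussian data with missing entries. We know of no characterization of the optimal band for a general set of outlier shapes.

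The problem has two difficulties. Sets of outlier shapes are not convex, and may consist of exponentially many subspaces. Moreover, a disturbance that is invisible in one curve might still be revealed by the sample as a whole.

This paper makes two contributions. First, for sub-Gaussian errors we show that the optimal width at $x$ is governed by

$$\min_w\{\text{smoothing bias}+\text{standard error}+\kappa_1(w,\bar\epsilon)+\kappa_2(w,\epsilon)\},$$

where $w$ ranges over linear smoothers, $\epsilon$ is the true proportion of outliers and $\bar\epsilon$ is a known upper bound for it. The modulus $\kappa_1$ measures what cannot be detected in a single curve, and $\kappa_2$ measures what cannot be corrected. A pseudo-data band attains this width, with a logarithmic factor on the standard error, and no valid procedure improves on it by more than a constant. The result extends the modulus theory of Donoho (1994) and Cai and Low (2004) to contaminated data. The distinction between detection and correction comes from coding theory (Hamming 1950).

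Second, we evaluate the formula for peaks, bumps and steps under a Matérn model. For level shifts there are three regimes. With sufficiently dense sampling, the outliers are harmless in the first. In the second they cause a bias, but the band adapts to their proportion. In the third, no valid band shrinks at all.

Section 2 presents the model, the band and its optimality. Section 3 treats peaks, bumps and steps, and Sect. 4 discusses limitations. All proofs are in the Appendix.

## 2 Proposed methods

### 2.1 Model

The curves are recorded at the points $j/N$, $1\le j\le N$. For a function $g$, write $\mathbf g=(g(1/N),\dots,g(N/N))^{\mathrm T}$. We observe $Y_1,\dots,Y_n\in\mathbb R^N$, where

$$Y_i=X_i+D_i,\qquad X_i=\mathbf m+e_i. \tag{1}$$

Here $X_i$ is the clean curve and $D_i$ is a disturbance. The pairs $(e_i,D_i)$ are i.i.d., and $D_i$ may depend on $e_i$. Curve $i$ is an *outlier* if $D_i\ne0$.

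Let $\Sigma$ be a positive definite matrix, and put $s(w)=(w^{\mathrm T}\Sigma w)^{1/2}$ and $\|d\|_\Sigma=(d^{\mathrm T}\Sigma^{-1}d)^{1/2}$. The Euclidean norm is $|\cdot|$. In this section $C$ and $c$ denote universal positive constants. We make the following assumptions.

**(A1)** The mean $m$ lies in a convex class $\mathcal M=-\mathcal M$ of functions on $[0,1]$. For each $x$, the maximal bias $b_x(w)=\sup_{g\in\mathcal M}|g(x)-\langle w,\mathbf g\rangle|$ is finite for some $w\in\mathbb R^N$.

**(A2)** The law of $e_i$ lies in $\mathcal P$, which is either $\mathcal P_G=\{N(0,\Sigma)\}$ or

$$\mathcal P_S=\{\text{laws of } e:\ \mathbb E\exp\langle v,e\rangle\le\exp(s(v)^2/2)\text{ for all }v\}.$$

**(A3)** $D_i\in\mathcal C$, where $qd\in\mathcal C$ whenever $d\in\mathcal C$ and $|q|\le1$. The sets $\mathcal C$ and $\mathcal C-\mathcal C$ are closed.

**(A4)** $\mathbb P(D_i\neq0)\le\epsilon\le\bar\epsilon\le1/3$.

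A procedure may use $\mathcal M,\mathcal P,\mathcal C$ and $\bar\epsilon$, but not $\epsilon$. It is *honest* if its coverage is at least $1-\alpha$ under every distribution satisfying (A1)–(A4). We take $\alpha\le1/8$.

The class $\mathcal P_S$ allows skewed curves and any dependence within a curve, and $\Sigma$ is then only an upper bound for the covariance. Assumption (A3) covers every finite union of subspaces, such as level shifts, arbitrary values on an interval, or arbitrary values at a given number of points. It also covers norm balls and $\mathcal C=\mathbb R^N$. The *distribution* of $D_i$ need not be symmetric.

### 2.2 Detection and correction moduli

Let $\mathcal A\subset\mathbb R^N$ and $t\ge0$. Call a pair of random vectors $(V,V')$ *admissible for* $(\mathcal A,t)$ if both have laws in $\mathcal P$, $V'-V\in\mathcal A$ almost surely, and $\mathbb P(V\ne V')\le t$. Define

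$$\kappa_{\mathcal A}(w,t)=\sup\{\mathbb E|\langle w,V'-V\rangle|:(V,V')\text{ admissible for }(\mathcal A,t)\}.$$

Put $\mathcal A_1=\mathcal C$, $\mathcal A_2=\mathcal C-\mathcal C$ and $\kappa_a=\kappa_{\mathcal A_a}$. For $\kappa_1$, the disturbed version of one clean curve is itself a clean curve. For $\kappa_2$, we have $V+d=V'+d'$ with $d,d'\in\mathcal C$, so one observed curve has two clean explanations. Our benchmark is

$$R_x(\epsilon,\lambda)=\min_{w\in\mathbb R^N}\Big\{b_x(w)+\frac{\lambda s(w)}{\sqrt n}+\kappa_1(w,\bar\epsilon)+\kappa_2(w,\epsilon)\Big\},\qquad R_x(\epsilon)=R_x(\epsilon,1). \tag{2}$$

The minimum exists because the objective is lower semicontinuous and coercive. For unions of moderately many subspaces the moduli are nearly explicit.

**Proposition 1** *Let $\mathcal A$ be a union of $M$ linear subspaces, and put $\kappa^\circ_{\mathcal A}(w)=\sup\{\langle w,d\rangle:d\in\mathcal A,\ \|d\|_\Sigma\le1\}$. For either class in (A2) and $0<t\le1$,*

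$$t\,\kappa_{\mathcal A}^\circ(w)\le\kappa_{\mathcal A}(w,t)\le2t\sqrt{2\log(2M/t)}\;\kappa_{\mathcal A}^\circ(w).$$

### 2.3 Robust simultaneous confidence band

#### 2.3.1 Pseudo-data

The loss functions of our procedure are determined by the outlier set through the following lemma.

**Lemma 1** *Assume (A2) and (A3). For $a\in\{1,2\}$, $w\in\mathbb R^N$, $t>0$ and $A\ge0$, there is a continuous function $\rho:\mathbb R^N\to[0,A]$ such that*

$$\min\{|\langle w,y-y'\rangle|,A\}\le\frac{\kappa_a(w,t)}t+\rho(y)+\rho(y')\quad\text{whenever }y-y'\in\mathcal A_a,$$

*and $\int\rho\,dP\le\kappa_a(w,t)+A/n$ for all $P\in\mathcal P$.*

Fix $\ell\ge1$, a weight vector $w$ and a number $k\in\{1,\dots,n\}$ of curves to be repaired. Put

$$A=6s(w)\sqrt\ell,\qquad t_1=2\bar\epsilon+4\ell/n,\qquad t_2=k/n.$$

Let $\rho_a$ be given by Lemma 1 with $t=t_a$. Define the *outlyingness* $O_a(y)$ as the $(\lfloor n/2\rfloor+1)$th smallest of the numbers

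$$\rho_a\big((y-Y_j)/\sqrt2\big),\qquad j=1,\dots,n.$$

As in Rousseeuw and Croux (1993), a median over pairwise differences removes the need for a preliminary location estimate.

Let $F$ index the $k$ curves with the largest values of $O_1(Y_i)$. For $i\in F$, let $\widetilde Y_i$ minimize $O_2$ over $Y_i-\mathcal C$, to within $A/n$. For $i\notin F$, let $\widetilde Y_i=Y_i$. Let $\hat\mu$ be a median of the numbers $\langle w,Y_i\rangle$, and let $\psi_A(u)=\max\{-A,\min(u,A)\}$ be Huber's score. The pseudo-data and the remaining outlyingness are

$$Z_i(w,k)=\hat\mu+\psi_A\big(\langle w,\widetilde Y_i\rangle-\hat\mu\big),\qquad T(w,k)=\frac1n\sum_{i\notin F}O_1(Y_i).$$

#### 2.3.2 The band

Let $\mathcal X\subset[0,1]$ be a finite set of evaluation points. Put $\ell=\log(n|\mathcal X|/\alpha)$ and

$$r(w,k)=s(w)\sqrt{\ell/n}+\kappa_1(w,\bar\epsilon)+\kappa_2(w,k/n).$$

> **Algorithm 1: Pseudo-data band**
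>
> **Input:** $Y_1,\dots,Y_n$.
>
> 1. For each $x\in\mathcal X$ and $k\le n$, choose $w=w_{x,k}$ minimizing $b_x(w)+r(w,k)$.
> 2. Compute the average $\bar Z(w,k)$ of the pseudo-data, and $T(w,k)$.
> 3. Form the interval $\bar Z(w,k)\pm\{b_x(w)+C_0r(w,k)+2T(w,k)\}$, with $C_0=1000$.
>
> **Output:** for each $x$, the shortest of these $n$ intervals, denoted $I(x)$.

We have not tried to optimize $C_0$. For a Hölder class, the band extends to all of $[0,1]$ by taking a polynomially fine grid and adding the modulus of continuity of the class. Then $\ell\asymp\log n$ for fixed $\alpha$.

### 2.4 Properties of the band

#### 2.4.1 Coverage and width

**Theorem 1** (Coverage and width) *Assume (A1)–(A4) and $n\ge400\ell^2$. With probability at least $1-\alpha$, simultaneously for all $x\in\mathcal X$,*

$$m(x)\in I(x)\qquad\text{and}\qquad|I(x)|\le C\,R_x(\epsilon,\sqrt\ell).$$

#### 2.4.2 Optimality

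**Theorem 2** (Lower bound) *Assume (A1)–(A4) and $n\geq2$. Let $I$ be any honest interval for $m(x)$. For every $m_0\in\frac12\mathcal M$ and $\epsilon\le\bar\epsilon$, there is a distribution in the model, with mean function $m_0$ and outlier probability at most $\epsilon$, under which with probability at least $1/2$*

$$|I|\ge c\,R_x(\epsilon)\quad\text{if }\mathcal P=\mathcal P_S,\qquad\qquad|I|\ge\frac{c\,R_x(\epsilon)}{\log n}\quad\text{if }\mathcal P=\mathcal P_G.$$

*Remark 1* Neither theorem restricts $N$ or the complexity of $\mathcal C$. For $\mathcal P_S$, the bias and both contamination terms match up to constants. The factor $\sqrt\ell$ on the sampling error pays for simultaneity over $x$ and $k$. At a single point, with $\alpha$ and $\epsilon=\bar\epsilon>0$ fixed, it can be removed: use $k=n$ only, and bound the sampling error by $s(w)\{2\log(4/\alpha)/n\}^{1/2}$. Hence, for $\mathcal P_S$, an honest interval of length $O(n^{-1/2})$ under a constant proportion of outliers exists *if and only if* $R_x(\bar\epsilon)=O(n^{-1/2})$.

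*Remark 2* Ignorance of $\epsilon$ enters (2) only through $\kappa_1$. If $\mathcal C$ is a subspace, such as $\mathbb R^N$, then $\kappa_1=\kappa_2$ and $R_x(\epsilon)\asymp R_x(\bar\epsilon)$. The band then cannot adapt, up to the logarithmic factors above. If $\mathcal C-\mathcal C$ is much larger than $\mathcal C$, adaptation can be free, as Sect. 3 shows.

#### 2.4.3 Oracle property

When $\kappa_2$ is small, the pseudo-data can replace the clean sample in a classical spline band. Let $B_1,\dots,B_K$ be a B-spline basis whose $N\times K$ design matrix $\mathbb B$ has rank $K$. Let $w_J$ be the $J$th column of $\mathbb B(\mathbb B^{\mathrm T}\mathbb B)^{-1}$. With $\ell=\log(nK)$, define the clean spline fits and the pseudo-curves by

$$\widehat X_i(x)=\sum_J\langle w_J,X_i\rangle B_J(x),\qquad Z_i(x)=\sum_JZ_i(w_J,n)B_J(x).$$

**Theorem 3** (Oracle property) *Assume (A2)–(A4). Let $n\to\infty$ with $\log K=O(\log n)$, $\max_Js(w_J)=O(1)$ and $\max_J\kappa_2(w_J,1)=o(n^{-1/2})$. Then, in the supremum norm, the sample mean functions of $\{Z_i\}$ and $\{\widehat X_i\}$ differ by $o_P(n^{-1/2})$, and their sample covariance functions differ by $o_P(1)$.*

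Thus a central limit theorem for the clean spline mean, as in Cao et al. (2012), carries over to the pseudo-curves with the same limit. So does uniform consistency of the sample covariance.

### 2.5 Unknown covariance and two samples

**Corollary 1** *Assume (A1), (A3) and (A4), with $\mathcal C$ a union of $M$ subspaces. Let the errors be $N(0,\Sigma)$ with $\Sigma$ unknown, and let $n\ge C(N+\ell^2)$. There is a band, not depending on $\Sigma$, such that with probability at least $1-\alpha$ it covers $m$ on $\mathcal X$ and has width at most $C\sqrt{\ell+\log M}\,R_x(\epsilon)$ at every $x\in\mathcal X$. Here $R_x$ is computed for $\mathcal P_G$ with the true $\Sigma$.*

For two independent samples, subtracting two bands of level $1-\alpha/2$ gives an honest band for $m_1-m_2$. Theorem 2 also bounds the width of any such band from below, for each sample in turn, because the other sample can be simulated from a known distribution.

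## 3 Applications to peak, bump and step outliers

Let $H>0$ be a noninteger, and let $\mathcal M$ be the unit ball of the Hölder space $C^\beta[0,1]$, with $\beta\ge H$. Take $\Sigma=\mathbb G+\mathbb I$, where $\mathbb I$ represents measurement error and $\mathbb G$ contains the values at the design points of the Matérn covariance

$$G(x,x')=\frac1{2\pi}\int e^{\mathrm i\omega(x-x')}(1+\omega^2)^{-H-1/2}\,d\omega .$$

Fix $\bar\epsilon\in(0,1/3]$. In this section, constants may depend on $H,\beta,\bar\epsilon$, and $N$ exceeds a constant. A *run* is a set of consecutive design points.

### 3.1 Level shifts

The peaks, bumps and steps of Lima et al. (2019) each add a constant on a run. Let $\mathcal C$ consist of the vectors $a\mathbf 1_S$, where $a\in\mathbb R$ and $S$ is a run of at most $\lceil\delta N\rceil$ points. Put $\eta_N=N^{-H/(2H+1)}$.

**Theorem 4** (Three regimes) *Fix $\delta\in(0,1]$; the constants may depend on $\delta$. For $\mathcal P_S$, uniformly in $x$, $n$ and $\epsilon\le\bar\epsilon$,*

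$$R_x(\epsilon)\asymp\begin{cases}n^{-1/2}+\eta_N\sqrt{\log N},&\delta<1/2,\\[2pt] n^{-1/2}+\eta_N\sqrt{\log N}+\epsilon\sqrt{\log(e/\epsilon)},&1/2\le\delta<1,\\[2pt] 1,&\delta=1.\end{cases}$$

*For $\mathcal P_G$ the same upper bounds hold, and the lower bounds hold with the logarithmic factors deleted. For $R_x(\epsilon,\sqrt\ell)$ the upper bounds hold with $n^{-1/2}$ replaced by $(\ell/n)^{1/2}$.*

For $\mathcal P_S$, the term $\eta_N\sqrt{\log N}$ is $O(n^{-1/2})$ exactly when

$$N\gtrsim(n\log n)^{1+1/(2H)}. \tag{3}$$

Clean data need only about $n^{1/(2\beta)}$ points per curve (Cai and Yuan 2011). Here the threshold is set by the smoothness of the individual curves, and a smoother mean does not lower it.

Under (3), level shifts with $\delta<1/2$ do not affect the rate, whatever their heights and signs. For $1/2\le\delta<1$ a jump is visible, but one cannot tell which side of it is right. The band then has width of order $(\ell/n)^{1/2}+\epsilon\sqrt{\log(e/\epsilon)}$ without knowing $\epsilon$. Apart from $\ell$, this cannot be improved when $\epsilon$ is known, since the lower bounds for these two terms do not use $\bar\epsilon$.

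*Remark 3* For $H<1$ and $\delta<1/2$ there are simple explicit pseudo-data. Average each curve over blocks of length about $N^{-1/(2H+1)}$. With high probability, all increments of the clean block averages are at most $\tau=C\eta_N\sqrt{\log(nN)}$ in absolute value. Apply $\psi_\tau$ to the *increments*, sum them again, and add the median difference between the observed and the summed values. A level shift changes at most four increments and fewer than half of the blocks. The result is therefore within $16\tau$ of the clean block averages.

### 3.2 Peaks and bumps of arbitrary shape

Now let $\mathcal C$ consist of all vectors supported on a run of $\delta N$ points, where $\delta N$ is a positive integer and $\delta\le1/5$.

**Theorem 5** *Put $\Delta=\delta^{1+H}+\sqrt{\delta/N}$. For both classes in (A2), uniformly in $x,n,\delta$ and $\epsilon\le\bar\epsilon$,*

$$c\big\{n^{-1/2}+\Delta^{\beta/(\beta+1)}\big\}\le R_x(\epsilon)\le C\big\{n^{-1/2}+(\Delta\sqrt{\log N})^{\beta/(\beta+1)}\big\}.$$

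A single peak corresponds to $\delta=1/N$ and costs about $N^{-\beta/(\beta+1)}$. Bumps of fixed length and unknown shape keep $R_x(\epsilon)$ bounded away from zero.

## 4 Discussion

In model (1), the shortest honest band is governed by two properties of a single curve: how large a disturbance can go unnoticed, and how accurately a disturbance can be undone. Averaging suitable pseudo-data is optimal for every outlier set satisfying (A3), up to the logarithmic factors in Theorems 1 and 2.

Several questions remain. The losses in Lemma 1 solve an infinite-dimensional optimization problem, and we claim no efficient algorithm for general $\mathcal C$. The constants in Algorithm 1 are too large for direct use. For Gaussian errors we have not determined the exact logarithmic factor. Clean curves with Cauchy-type errors are outside (A2). Finally, the lower bound uses disturbances that depend on the clean curve. Narrower bands may exist if independence can be assumed.

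## Appendix: Proofs

### A.1 The moduli

Both classes $\mathcal P$ are convex and weakly compact. Each contains the law of $(e_1-e_2)/\sqrt2$ when $e_1,e_2$ are i.i.d. with law in that class. Write $\kappa$ for either modulus. It is a seminorm in $w$, and for $0<t\le t'$,

$$\kappa(w,t)\le\kappa(w,t')\le(t'/t)\,\kappa(w,t),\qquad\kappa(w,t)\le2s(w)\sqrt t. \tag{4}$$

For the second inequality, replace $V'$ by $V$ with independent probability $1-t/t'$. The last one is the Cauchy–Schwarz inequality. It follows from (4) that $\kappa$ is subadditive in $t$.

**Proof of Proposition 1** After a linear change of coordinates, $\Sigma=\mathbb I$. For a unit vector $d\in\mathcal A$, take $V\sim N(0,\mathbb I)$ and its reflection $V'=V-2\langle d,V\rangle d$. This gives $\kappa(w,1)\ge2\sqrt{2/\pi}\,|\langle w,d\rangle|$, and (4) gives the lower bound.

Let $w^{(1)},\dots,w^{(M)}$ be the projections of $w$ on the subspaces, so that $\max_j|w^{(j)}|=\kappa^\circ_{\mathcal A}(w)$. An admissible pair satisfies

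$$|\langle w,V'-V\rangle|\le\max_j|\langle w^{(j)},V\rangle|+\max_j|\langle w^{(j)},V'\rangle|.$$

Put $p=\mathbb P(V\ne V')$. By Jensen's inequality, the conditional mean of each maximum given $V\ne V'$ is at most

$$\inf_{u>0}\frac1u\log\big\{2Mp^{-1}e^{u^2\kappa^\circ_{\mathcal A}(w)^2/2}\big\}=\kappa^\circ_{\mathcal A}(w)\sqrt{2\log(2M/p)}.$$

Since $p\sqrt{\log(2M/p)}$ increases on $(0,1]$, the upper bound follows. ∎

**Proof of Lemma 1** The case $A=0$ is trivial. Put $\tau=\kappa_a(w,t)/t$ and

$$h(y,y')=\big(\min\{|\langle w,y-y'\rangle|,A\}-\tau\big)_+\,\mathbf 1\{y-y'\in\mathcal A_a\}.$$

This function is bounded, symmetric and upper semicontinuous.

Fix $P\in\mathcal P$ and a coupling $(V,V')$ of $P$ with itself. A random swap makes the pair exchangeable without changing $\mathbb Eh(V,V')$. Replace $V'$ by $V$ on the symmetric event $\{h=0\}$. By exchangeability both marginals are still $P$, so the new pair is admissible for $(\mathcal A_a,p)$ with $p=\mathbb P(h>0)$. By (4),

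$$\mathbb Eh(V,V')\le\kappa_a(w,p)-\tau p\le\kappa_a(w,t).$$

Kantorovich duality (Villani 2009, Theorem 5.10(i)) states that the supremum of $\mathbb Eh$ over couplings equals the infimum of $\int(f+f')\,dP$ over bounded continuous $f,f'$ with $f(y)+f'(y')\ge h(y,y')$. For such a pair, $\rho=\min\{(f+f')/2,A\}$ lies in the convex set

$$\mathcal R=\{\rho:\mathbb R^N\to[0,A]\text{ continuous}:\ \rho(y)+\rho(y')\ge h(y,y')\text{ for all }y,y'\}.$$

Hence $\inf_{\rho\in\mathcal R}\int\rho\,dP\le\kappa_a(w,t)$ for every $P\in\mathcal P$. The integral is affine and continuous in each argument, and $\mathcal P$ is convex and compact. The minimax theorem (Sion 1958) therefore gives $\inf_{\rho\in\mathcal R}\sup_P\int\rho\,dP\le\kappa_a(w,t)$. Choose $\rho$ within $A/n$ of this infimum. ∎

### A.2 Upper bounds

Let $n_o$ be the number of outliers, and let $\bar e$ be the average of the $e_i$.

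**Lemma 2** *Assume (A2)–(A4), $\ell\ge1$ and $n\ge400\ell^2$. Fix a list of $J$ pairs $(w,k)$, and put $\omega=A\ell/n$. With probability at least $1-8nJe^{-3\ell}$, we have $n_o\le2n\epsilon+4\ell$, and every pair in the list satisfies:*

*(a) $\max_i|\langle w,e_i\rangle|\le A/2$ and $|\langle w,\bar e\rangle|\le3s(w)\sqrt{\ell/n}$;*

*(b) $n^{-1}\sum_i|Z_i(w,k)-\langle w,X_i\rangle|\le162\kappa_2(w,t_2)+882\omega+\{82\kappa_1(w,t_1)+440\omega+2T(w,k)\}$, where the term in braces can be dropped if $k=n$;*

*(c) $T(w,k)\le40\kappa_1(w,t_1)+220\omega$ if $k\ge n_o$.*

**Proof** The exponential Markov inequality gives $\mathbb P(n_o>2n\epsilon+4\ell)\le e^{-4\ell}$. Hoeffding's inequality gives $\mathbb P(n_o>0.4n)\le e^{-2n/225}\le e^{-3\ell}$. For each pair, (a) fails with probability at most $2(n+1)e^{-9\ell/2}$.

Consider

$$U_a=\frac1{n(n-1)}\sum_{i\ne j}\rho_a\big((e_i-e_j)/\sqrt2\big),$$

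whose mean $\mu_a$ is at most $\kappa_a(w,t_a)+A/n$. It is an average, over permutations, of means of $n'=\lfloor n/2\rfloor$ i.i.d. variables in $[0,A]$ (Hoeffding 1963). By convexity, $\mathbb E\exp(n'U_a/A)\le\exp\{(e-1)n'\mu_a/A\}$ when $A>0$. So, except with probability $e^{-3\ell}$,

$$U_a\le2\mu_a+3A\ell/n'\le2\kappa_a(w,t_a)+11\omega .$$

The failure probabilities sum to at most $8nJe^{-3\ell}$. We work on the remaining event.

At least $n/2$ of the numbers defining $O_a(X_i)$ are at least $O_a(X_i)$. At least $n/2-0.4n-1\ge n/20$ of them come from clean curves $j\ne i$, for which $X_i-Y_j=e_i-e_j$. Therefore

$$\frac1n\sum_iO_a(X_i)\le20U_a\le40\kappa_a(w,t_a)+220\omega. \tag{5}$$

The sum $nT(w,k)$ consists of the $n-k$ smallest values of $O_1(Y_i)$. If $k\ge n_o$, it is at most the sum over the clean curves, so (5) proves (c).

Next let $y-y'\in\mathcal A_a$. More than half of the indices $j$ satisfy $\rho_a((y-Y_j)/\sqrt2)\le O_a(y)$, and likewise for $y'$. So some $j$ satisfies both. Since $(y-y')/\sqrt2\in\mathcal A_a$, Lemma 1 yields

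$$\min\{|\langle w,y-y'\rangle|/\sqrt2,A\}\le\kappa_a(w,t_a)/t_a+O_a(y)+O_a(y'). \tag{6}$$

The median $\hat\mu$ lies between two clean values. By (a), $|\langle w,X_i\rangle-\hat\mu|\le A$ for every $i$. Hence

$$|Z_i-\langle w,X_i\rangle|\le\min\{|\langle w,\widetilde Y_i-X_i\rangle|,2A\}\le2\min\{|\langle w,\widetilde Y_i-X_i\rangle|/\sqrt2,A\}.$$

We apply (6) in three cases.

- If $i\in F$, then $X_i\in Y_i-\mathcal C$. So $O_2(\widetilde Y_i)\le O_2(X_i)+\omega$ and $\widetilde Y_i-X_i\in\mathcal A_2$. The error is at most $2\{\kappa_2(w,t_2)/t_2+2O_2(X_i)+\omega\}$. There are $nt_2$ such curves.
- If $i\notin F$ is an outlier, the error is at most $2\{\kappa_1(w,t_1)/t_1+O_1(X_i)+O_1(Y_i)\}$. There are at most $nt_1$ such curves.
- If $i\notin F$ is clean, the error is zero.

Summing and using (5) proves (b). ∎

**Proof of Theorem 1** Apply Lemma 2 to the $n|\mathcal X|$ pairs $(w_{x,k},k)$. The failure probability is at most $\alpha$. By $n\ge400\ell^2$ and (4),

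$$\omega\le0.3\,s(w)\sqrt{\ell/n},\qquad\kappa_1(w,t_1)\le2\kappa_1(w,\bar\epsilon)+4s(w)\sqrt{\ell/n}.$$

Parts (a) and (b) then give $|\bar Z(w,k)-m(x)|\le b_x(w)+1000\,r(w,k)+2T(w,k)$. So all the intervals cover.

Take $k=\lceil2n\epsilon+4\ell\rceil$, which lies between $n_o$ and $n$. By (c), the corresponding interval has length at most $C\min_w\{b_x(w)+r(w,k)\}$. By (4), $\kappa_2(w,k/n)\le2\kappa_2(w,\epsilon)+Cs(w)\sqrt{\ell/n}$ for every $w$. The width bound follows. ∎

**Proof of Theorem 3** Apply Lemma 2 to the pairs $(w_J,n)$. The failure probability is at most $8/(nK)^2$, and $\omega=O(\ell^{3/2}/n)=o(n^{-1/2})$. B-splines are nonnegative and sum to one. So (b) gives

$$\sup_x\frac1n\sum_i|Z_i(x)-\widehat X_i(x)|=o(n^{-1/2}),$$

which proves the claim for the means. By (a) and the clipping, all $Z_i$ and $\widehat X_i$ are uniformly within $O(\sqrt\ell)$ of $\sum_J\langle w_J,\mathbf m\rangle B_J$. Hence the covariances differ by $o(\sqrt{\ell/n})$. ∎

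### A.3 Proof of Theorem 2

It suffices to find two distributions in the model whose $n$-samples are within $1/4$ in total variation. The first must have mean $m_0$ and outlier probability at most $\epsilon$. The second must have mean $m_0+\lambda g$, where $g\in\mathcal M$, $g(x)\ge R_x(\epsilon)/2$ and $\lambda\le1/2$. Under the first, $I$ then contains both values at $x$ with probability at least $1-2\alpha-1/4\ge1/2$.

**Step 1: the alternative mean.** Put $\epsilon_1=\bar\epsilon$ and $\epsilon_2=\epsilon$. Let $\Gamma_a$ be the set of vectors $\mathbb E\{\theta(V'-V)\}$, where $(V,V')$ is admissible for $(\mathcal A_a,\epsilon_a)$ and $\theta$ is any random sign, possibly dependent on the pair. This set is symmetric, and it is convex by mixing. Its support function is $\kappa_a(\cdot,\epsilon_a)$. Put

$$\Gamma_0=\{u:\|u\|_\Sigma\le n^{-1/2}\},\qquad\Gamma=\Gamma_0+\Gamma_1+\Gamma_2,\qquad r^*=\sup\{g(x):g\in\mathcal M,\ \mathbf g\in\Gamma\}.$$

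We claim that $r^*\ge R_x(\epsilon)$, and may assume $r^*<\infty$. The convex sets $\{(\mathbf g,g(x)):g\in\mathcal M\}$ and $\Gamma\times(r^*,\infty)$ are disjoint, so a hyperplane separates them. It is not vertical, because $0\in\mathcal M$ and $0$ is interior to $\Gamma$. Thus some $w$ satisfies

$$g(x)-\langle w,\mathbf g\rangle+\langle w,u\rangle\le r^*\qquad(g\in\mathcal M,\ u\in\Gamma).$$

Taking suprema proves the claim. Choose $g\in\mathcal M$ with $g(x)\ge R_x(\epsilon)/2$ and $\mathbf g=u_0+u_1+u_2$, where $u_a\in\Gamma_a$.

From now on, subtract $\mathbf m_0$ and change coordinates so that $\Sigma=\mathbb I$. Fix a Borel rule writing each element of $\mathcal C-\mathcal C$ as $d-d'$ with $d,d'\in\mathcal C$, and writing $0$ as $0-0$. Such a rule exists because $\mathcal C$ is $\sigma$-compact.

**Step 2: the class $\mathcal P_S$.** For $a=1,2$, let $W_a=\theta_a(V_a'-V_a)$ have mean $u_a$, and write $W_2=d-d'$. Let $\zeta$ be a Bernoulli$(1/2)$ variable and $\xi\sim N(0,\mathbb I/2)$. Take $W_1,W_2,\zeta,\xi$ independent. Define two distributions by

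$$\begin{aligned}X&=\xi,&D&=2\lambda(1-\zeta)d;\\ X&=\xi+\lambda u_0+2\lambda\{\zeta W_1+(1-\zeta)W_2\},&D&=2\lambda\{(1-\zeta)d'-\zeta W_1\}.\end{aligned}$$

In both cases $D\in\mathcal C$. The outlier probabilities are at most $\epsilon$ and $\bar\epsilon$, and the means are $0$ and $\lambda\mathbf g$.

For unit $v$, the variable $\langle v,\zeta W_1+(1-\zeta)W_2\rangle$ has universally bounded sub-Gaussian norm. After centering, its moment generating function at $u$ is thus at most $e^{Cu^2}$ (Vershynin 2018, Proposition 2.5.2 and Lemma 2.6.8). So both error laws are in $\mathcal P_S$ for a small universal $\lambda\le1/4$.

The observed curves are $\xi+2\lambda(1-\zeta)d$ and the same vector plus $\lambda u_0$. By Pinsker's inequality, the two samples are within $\lambda\sqrt{n/2}\,|u_0|\le1/4$ in total variation.

**Step 3: the class $\mathcal P_G$.** Both clean laws must now be exactly Gaussian. Let $\gamma_v=N(v,\mathbb I)$, $\gamma=\gamma_0$, $L=\lceil\log_2(36n)\rceil$ and $\lambda=1/(16L)$. For a measure $\pi$ on pairs, let $\partial\pi$ be its second marginal minus its first.

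*(i) Linearization.* Let $\mathcal F_a$ be the set of functions $f$ with $f\gamma=\partial\pi$, where $\pi$ is a positive measure on $\{(y,y'):y'-y\in\mathcal A_a\}$ with mass at most $\epsilon_a$ and both marginals at most $\gamma$. This set is convex and symmetric, and its elements satisfy $|f|\le1$.

It is also stable under the Ornstein–Uhlenbeck operators

$$\mathcal U_qf(y)=\int f\big(qy+\sqrt{1-q^2}\,z\big)\,\gamma(dz),\qquad|q|\le1.$$

To see this, take the image of $\pi\otimes\gamma$ under $(y,y',z)\mapsto(qy+\sqrt{1-q^2}z,\ qy'+\sqrt{1-q^2}z)$. The difference of the pair is multiplied by $q$, so it stays in $\mathcal A_a$. The mass and the marginal bounds are preserved, and $f$ becomes $\mathcal U_qf$.

Take the pair that represents $u_a$ and swap its members when $\theta=-1$. Restrict its law to the event that they differ, and divide by two. This gives $f\in\mathcal F_a$ with $\int yf(y)\,\gamma(dy)=u_a/2$. In the Hermite expansion $f=\sum_jf_j$ we therefore have $f_1(y)=\langle u_a,y\rangle/2$. Also $\mathcal U_qf=\sum_jq^jf_j$.

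We isolate $f_1$ by a device from the theory of $K$-convexity (Bourgain and Milman 1987; Pisier 1989). Bernstein's inequality says that $|p'(0)|\le2L\max_{|q|\le1/2}|p(q)|$ for polynomials of degree at most $L$. By finite-dimensional duality, there are finitely many $q_i\in[-1/2,1/2]$ and coefficients $c_i$ with $\sum|c_i|\le1$ such that $\sum c_ip(q_i)=p'(0)/(2L)$ for these polynomials. Then $\phi_a=\sum c_i\,\mathcal U_{q_i}f$ belongs to $\mathcal F_a$. Its Hermite components of degree at most $L$ vanish, except the linear one. The higher components of $f$ are multiplied by at most $2^{-L}$. Thus

$$\big\|\phi_a-\langle u_a,\cdot\rangle/(4L)\big\|_{L^2(\gamma)}\le2^{-L}. \tag{7}$$

Let $\pi_a$ be a measure that represents $\phi_a$.

*(ii) Integration.* Put $v=\lambda(u_1+u_2)$ and $v_0=\lambda u_0$. By (4), $|v|\le1/(4L)$, and clearly $|v_0|\le1/(16L)$. Let $\tau_z$ denote translation by $z$, acting on both members of a pair. Differentiating the Gaussian density gives

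$$\gamma_v-\gamma=\int_0^1\tau_{qv}\big(\langle v,\cdot\rangle\gamma\big)\,dq .$$

Define $\Pi_a=\frac14\int_0^1\tau_{qv}\pi_a\,dq$. It has mass at most $\epsilon_a/4$ and marginals at most $\frac14\int_0^1\gamma_{qv}\,dq$. Writing $\|\cdot\|$ for the total mass of a signed measure, (7) gives

$$\|\gamma_v-\gamma-\partial\Pi_1-\partial\Pi_2\|\le2^{-L}.$$

Let $\Omega=\{y:|\langle v,y\rangle|\le1/2,\ |\langle v_0,y\rangle|\le1/2\}$. Under each $\gamma_{qv}$, both linear forms are normal, with mean at most $1/16$ in absolute value and standard deviation at most $1/(4L)$. So $\gamma_{qv}(\Omega^c)\le4e^{-L^2}\le4\cdot2^{-L}$. On $\Omega$, the likelihood ratio formula gives

$$\gamma_{qv}\le2\min(\gamma,\gamma_v),\qquad\gamma_{v+v_0}\le2\gamma_v .$$

Restrict each $\Pi_a$ to $\Omega\times\Omega$, which removes mass at most $2\cdot2^{-L}$. The marginals are now at most $\frac12\min(\gamma,\gamma_v)$, and

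$$\|\gamma_v-\gamma-\partial\Pi_1-\partial\Pi_2\|\le9\cdot2^{-L}. \tag{8}$$

*(iii) Contamination.* For a pair with $y'-y=d-d'$, put $z=y+d=y'+d'$. Under the first distribution, draw $X\sim\gamma$ and move the mass described by $\Pi_2$ from $y$ to $z$. Under an auxiliary distribution, draw $X\sim\gamma_v$, move the mass $\Pi_2$ from $y'$ to $z$, and move the mass $\Pi_1$ from $y'$ to $y$. All other mass stays in place. The marginal bounds show that enough mass is available.

Every move lies in $\mathcal C$, and the outlier probabilities are at most $\epsilon/4$ and $\bar\epsilon/2$. The two laws of $Y$ differ by exactly the signed measure in (8). So the samples are within $4.5\,n2^{-L}\le1/8$ in total variation.

Finally, keep the auxiliary conditional law of $Y$ given $X$, but draw $X\sim\gamma_{v+v_0}$. The mean is now $\lambda\mathbf g$. Only points of $\Omega$ are moved, so the outlier probability is at most $\bar\epsilon$. By data processing and Pinsker's inequality, the law of the sample changes by at most $\sqrt n|v_0|/2\le1/8$. This is the required second distribution. ∎

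### A.4 Proof of Corollary 1

Split the sample into two halves. For each $v$, let $\hat s(v)$ be the length of the shortest interval containing at least half of the values $\langle v,Y_i\rangle$ from the first half.

Slabs in $\mathbb R^N$ have VC dimension $O(N)$. By the VC and Hoeffding inequalities, the following holds with probability at least $1-\alpha/2$. At most 40% of the first half are outliers, and the empirical frequency of every slab among its vectors $X_i$ is within $0.05$ of its probability.

On this event, an interval containing half of the observed values has normal probability at least $0.05$. An interval of normal probability $0.95$ contains half of them. Thus $s(v)/8\le\hat s(v)\le4s(v)$ for all $v$.

Choose $\widehat\Sigma$ such that $8\hat s(v)\le(v^{\mathrm T}\widehat\Sigma v)^{1/2}\le256\hat s(v)$ for all $v$. Such a matrix exists on the event, since $32^2\Sigma$ qualifies. Then $\Sigma\preceq\widehat\Sigma\preceq C\Sigma$.

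Apply Algorithm 1 to the second half, at level $1-\alpha/2$, with the class $\mathcal P_S$ defined by $\widehat\Sigma$. This class contains $N(0,\Sigma)$, so Theorem 1 applies conditionally. The set $\mathcal C-\mathcal C$ is a union of at most $M^2$ subspaces. For $t\ge1/n$, Proposition 1 bounds the moduli of this class by $C\sqrt{\log(nM)}$ times those of $\{N(0,\Sigma)\}$. For $t<1/n$, they are at most $Cs(w)/\sqrt n$ by (4). ∎

### A.5 Proofs of Theorems 4 and 5

Write $\kappa_a^\circ=\kappa^\circ_{\mathcal A_a}$. We use three standard facts.

First, the description of the reproducing kernel space of a sum of kernels (Aronszajn 1950) gives

$$\|d\|_\Sigma^2=\min\{\|f\|_W^2+|z|^2:d=\mathbf f+z\},\qquad\|f\|_W^2=\frac1{2\pi}\int|\hat f(\omega)|^2(1+\omega^2)^{H+1/2}d\omega.$$

In particular $\|\mathbf 1\|_\Sigma\le C$. Second, $\|f\|_{C^H}\le C\|f\|_W$ by the Sobolev embedding. Third, for $C/N\le h\le1$, local polynomial weights of bandwidth $h$ satisfy

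$$b_x(w)\le Ch^\beta,\qquad\|w\|_1\le C,\qquad\|w\|_\infty\le C/(Nh) \tag{9}$$

(Tsybakov 2009, Sect. 1.6). These imply $s(w)\le C$ and $|w|\le C(Nh)^{-1/2}$.

**Lemma 3** *Let $\|f\|_W\le1$ and $|z|\le1$. Suppose $\mathbf f+z$ equals a constant $a$ on a run of $\nu>\lfloor H\rfloor$ points. Then $|f-a|\le C\{(\nu/N)^H+\nu^{-1/2}\}$ within distance $5\nu/N$ of the run.*

**Proof** Let $p$ be the Taylor polynomial of $f-a$, of degree $\lfloor H\rfloor$, at the first point of the run. The remainder is at most $C(\nu/N)^H$ on the region concerned. So the root mean square of $p$ over the run is at most $C(\nu/N)^H+\nu^{-1/2}$. Rescale the run to $\{0,1/\nu,\dots,1-1/\nu\}$. The root mean square over these points is a norm on polynomials of that degree, and it converges to the $L^2[0,1]$ norm as $\nu\to\infty$. Hence it dominates $c$ times the supremum norm on $[-5,6]$, uniformly in $\nu$. ∎

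For the lower bounds we use the inequality

$$g(x)\le Cb_x(w)+|\langle w,\mathbf g\rangle|,\qquad\text{valid for all }w\text{ if }\|g\|_{C^\beta}\le C. \tag{10}$$

The constant $g=n^{-1/2}$ has $|\langle w,\mathbf g\rangle|\le Cs(w)/\sqrt n$. So $R_x(\epsilon)\ge cn^{-1/2}$ in both theorems. Below, $\varphi$ is a smooth symmetric density that is positive exactly on $(-1/2,1/2)$, and $\varphi_h=\varphi(\cdot/h)/h$.

**Proof of Theorem 4** Put $h=N^{-1/(2H+1)}$, so that $h^H=(Nh)^{-1/2}=\eta_N$.

*Upper bounds.* Let $\|d\|_\Sigma\le1$, and write $d=\mathbf f+z$ with $\|f\|_W,|z|\le1$. Suppose either that $d\in\mathcal C$ and $\delta<1$, or that $d\in\mathcal C-\mathcal C$ and $\delta<1/2$. Then the design splits into at most five runs on which $d$ is constant. On one of them, which has at least $cN$ points, $d$ is zero.

Call a run *long* if it has at least $\nu=\lceil Nh\rceil$ points. By Lemma 3, $f$ is within $C\eta_N$ of the level of a long run, on that run and within distance $5\nu/N$ of it. Successive long runs are at most $3\nu/N$ apart, and every design point is within $4\nu/N$ of a long run. Starting from the zero run, we obtain $\|\mathbf f\|_\infty\le C\eta_N$.

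For the weights (9), this gives $|\langle w,d\rangle|\le C\eta_N\|w\|_1+|w|\le C\eta_N$. There are at most $N^4$ subspaces, so Proposition 1 bounds the relevant modulus by $C\eta_N\sqrt{\log N}$. The bias is at most $Ch^\beta\le C\eta_N$.

For $1/2\le\delta<1$, Proposition 1 with $\mathcal A=\mathbb R^N$ gives $\kappa_2(w,\epsilon)\le C\epsilon\sqrt{\log(e/\epsilon)}$. For $\delta=1$, take $w=0$. Since $s(w)\le C$, the same weights give the bounds for $R_x(\epsilon,\sqrt\ell)$.

*Lower bounds.* Let $\chi$ be the indicator of $[-\delta/4,\delta/4]$, and let $U$ have density $\varphi_{\delta/2}(\cdot-x)$. Let $d_U\in\mathcal C$ be the vector of values of $\eta_N\chi(\cdot-U)$. The function $g_0=\eta_N\mathbb E\chi(\cdot-U)$ satisfies $g_0(x)=\eta_N$ and $\|g_0\|_{C^\beta}\le C\eta_N$.

Put $\chi_h=\chi*\varphi_h$, and write $\chi(\cdot-U)=\chi_h(\cdot-U)+z_U$. The function $z_U$ is bounded by one and vanishes except within $h$ of $U\pm\delta/4$. Moreover,

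$$|\hat\chi_h(\omega)|^2(1+\omega^2)^{H+1/2}\le C(1+\omega^2)^{H-1/2}|\hat\varphi(h\omega)|^2. \tag{11}$$

The right side has integral at most $Ch^{-2H}$ and supremum at most $C\max(1,h^{1-2H})$. The integral bound gives $\|d_U\|^2_\Sigma\le C\eta_N^2(h^{-2H}+Nh)\le C$. By Proposition 1,

$$|\langle w,\mathbf g_0\rangle|\le C\kappa_1^\circ(w)\le C\kappa_1(w,\bar\epsilon).$$

So (10) yields $R_x(\epsilon)\ge c\eta_N$ for both classes.

For $\mathcal P_S$ the height can be increased. The density of $U$ is bounded, so Plancherel's identity and the supremum bound in (11) give

$$\mathbb E\Big\{\sum_jv_j\chi_h(j/N-U)\Big\}^2\le C\max(1,h^{1-2H})\,v^{\mathrm T}\mathbb Gv .$$

The vector $\mathbf z_U$ has at most $CNh$ nonzero entries, and each entry is nonzero with probability at most $Ch$. By Cauchy–Schwarz, $\mathbb E\langle v,\mathbf z_U\rangle^2\le CNh^2|v|^2$. Therefore, when $s(v)=1$,

$$\mathbb E\langle v,d_U\rangle^2\le C\max(h^{2H},h)\le CN^{-c},\qquad|\langle v,d_U\rangle|\le C.$$

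Using $e^u\le1+ue^u$, we get $\mathbb E\exp\{c'\log N\,\langle v,d_U\rangle^2\}\le2$ for a small $c'>0$. Hence $V'=\pm c\sqrt{\log N}\,d_U$, with an independent fair sign, has its law in $\mathcal P_S$ when $c$ is small. Pair it with $V=0$. By (4),

$$\kappa_1(w,\bar\epsilon)\ge c\sqrt{\log N}\,|\langle w,\mathbf g_0\rangle|.$$

Now (10) with $g=\sqrt{\log N}\,g_0$ gives the term $\eta_N\sqrt{\log N}$.

If $\delta\ge1/2$, the constant vectors lie in $\mathcal C-\mathcal C$. Proposition 1 gives $\kappa_2(w,\epsilon)\ge c\epsilon|\langle w,\mathbf 1\rangle|$ for both classes. For $\mathcal P_S$, take $V=0$, and let $V'$ equal $\pm c\sqrt{\log(e/\epsilon)}\,\mathbf 1$ with probability $\epsilon/2$ each and zero otherwise. This adds the factor $\sqrt{\log(e/\epsilon)}$. If $\delta=1$, the constant vectors lie in $\mathcal C$, so $\kappa_1(w,\bar\epsilon)\ge c|\langle w,\mathbf 1\rangle|$. In each case, apply (10) to a constant function. ∎

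**Proof of Theorem 5** *Upper bound.* Let $d=\mathbf f+z\in\mathcal C-\mathcal C$, with $\|f\|_W,|z|\le1$. Divide the design into blocks of $\nu=\max(\delta N,\lfloor H\rfloor+1)$ points, with a possible remainder at the end. The support of $d$ meets at most four blocks. So every design point is within $5\nu/N$ of a full block on which $d=0$.

Lemma 3 gives $\|\mathbf f\|_\infty\le C\Delta/\delta$. The support has at most $2\delta N$ points, so

$$\|d\|_1\le CN\Delta+\sqrt{2\delta N}\le CN\Delta .$$

For the weights (9), Proposition 1 then gives $\kappa_1\le\kappa_2\le C\Delta\sqrt{\log N}/h$. Take $h=(\Delta\sqrt{\log N})^{1/(\beta+1)}$, which exceeds $C/N$ because $\Delta\ge1/N$. If $h>1$, take $w=0$ instead.

*Lower bound.* Let $d_u\in\mathcal C$ be the vector of values of $\Delta\varphi_\delta(\cdot-u)$. Treating it either as $\mathbf f$ or as $z$ gives

$$\|d_u\|_\Sigma\le C(\Delta/\delta)\min\big(\delta^{-H},\sqrt{N\delta}\big)\le C.$$

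Put $h=\Delta^{1/(\beta+1)}$, which lies in $[\delta,1]$ since $\beta\ge H$. The function $g=\Delta(\varphi_\delta*\varphi_h)(\cdot-x)$ satisfies $\|g\|_{C^\beta}\le C\Delta h^{-1-\beta}=C$ and $g(x)\ge c\Delta/h$. The vector $\mathbf g$ is an average of the $d_u$, so $|\langle w,\mathbf g\rangle|\le C\kappa_1^\circ(w)\le C\kappa_1(w,\bar\epsilon)$. By (10), $R_x(\epsilon)\ge c\Delta^{\beta/(\beta+1)}$. ∎
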